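# Leakage at the rate of error: A general law for membership privacy in generative models

Claude

*Autonomous unpublished manuscript*

## Abstract

Institutions that hold sensitive data would like to share a generative model, or samples from it, in place of the data. An audit can measure what a given query reveals about a given model, but it does not say how much an accurate generator *has* to reveal. We answer this question with no assumption on the model or the data distribution. First, every learner with $n$ records can be replaced by one with $n+1$ records whose total variation error and optimal membership advantage sum to at most six times the original error $\alpha$. This holds for all distributions at once, even if the adversary sees the model and every other record. Second, if only $m$ synthetic samples are released, then $4n$ records give error $O(\alpha)$ and advantage $O(\alpha\sqrt{m\log n/n})$, provided $\alpha\ge n^{-2}$. Third, the rate $\alpha\min\{1,\sqrt{m/n}\}$ cannot be improved in general when $m\ge\alpha^2n$. Fourth, for models with tractable likelihoods, an explicit sampler based on two training runs comes with a dimension-free certificate against all adversaries.

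## 1 Introduction

Generative models are vulnerable to membership inference, and training them with differential privacy can be costly. Xu et al. (2022) therefore proposed to work directly with the optimal membership advantage, which they estimate for a trained model and a low-dimensional query. They ask whether a data owner should release the model or only its samples, and whether the number of samples matters. Their experiments suggest that samples leak less than models and that leakage grows with the size of the release. They leave certificates for high-dimensional queries open.

Behind these questions lies one that no audit of a single model can settle. *A registry holds $n$ patient records and has a method that fits their distribution to total variation error $\alpha$. It may publish the fitted model, or keep the model and publish $m$ synthetic records. It is willing to change how it trains, but will give up only a constant factor in accuracy and in data. How much membership information must it disclose?*

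We show that the registry can always achieve

$$
\text{membership advantage}\;\le\; C\,\alpha\,\min\Big\{1,\sqrt{\frac{m\log n}{n}}\Big\}\qquad(\alpha\ge n^{-2}),
$$

where $C$ is an absolute constant. Neither the dimension of the records nor the size of the model appears. Other learning problems behave differently. In high-dimensional convex optimization, sample-optimal learners can be forced to expose a constant fraction of their records even as their error tends to zero (Attias et al., 2024; Voitovych et al., 2025).

We prove the following.

- **Releasing the model.** The advantage need never exceed six times the error, distribution by distribution (Theorem 1). A similar statement controls the whole ROC curve (Theorem 2).
- **Releasing samples.** Withholding the model gains a further factor $\sqrt{m\log n/n}$ (Theorem 3). This is our main result.
- **A certificate.** An explicit rejection sampler has advantage at most $4\sqrt{mv/n}$, where $v$ is its observable rejection rate (Theorem 4).
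- **Lower bounds.** The law is tight up to a constant for models, and up to $\sqrt{\log n}$ for $m\ge\alpha^2n$ samples. For smooth densities we determine the trade-off up to constants (Theorem 5 and its corollaries).

## 2 Background

We fix notation, describe the attack experiment, and review the closest earlier work.

### 2.1 Notation

- Records lie in a finite set $\mathcal Z$, and $\mathcal P$ is the set of distributions on $\mathcal Z$. No bound depends on $|\mathcal Z|$. We fix a default record $z_0$.
- A *learner* $L$ with $n$ records is a randomized map $\mathcal Z^n\to\mathcal P$. Its output $G$ is a *generator*. Its error is $\mathrm{err}(L,D)=\mathbb E\,\mathrm{TV}(L(S),D)$, where $S\sim D^n$.
- $H^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$ is the squared Hellinger distance. It is at most $\mathrm{TV}(P,Q)$.
- For $\gamma\ge1$, let $d_\gamma(P,Q)=\frac12\int(P-\gamma Q)_++\frac12\int(Q-\gamma P)_+$. This is symmetric and jointly convex, and $d_1=\mathrm{TV}$.
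- $C$ and $c$ are positive absolute constants that may change from line to line. Logarithms are natural.

### 2.2 Accessible samples and accessible models

The *release of size $m$* consists of $m$ independent draws from $G$. The release of size $m=\infty$ is $G$ itself, as a probability distribution. We write $L_m(S)$ for the law of the release given the dataset $S$.

### 2.3 The attack experiment

The following game is adapted from Yeom et al. (2018) and Xu et al. (2022).

**Experiment 1.** Let $L$ be a learner with $N$ records.

1. Draw $S=(z_1,\dots,z_N)\sim D^N$, a release $Y\sim L_m(S)$, and a uniform index $i$.
2. With probability $p$ the target $z$ is the member $z_i$. Otherwise it is a fresh draw from $D$.
3. An adversary who knows $L$ and $D$ sees $Y$, $z$, $i$ and all $z_j$ with $j\ne i$, and guesses which case occurred.

**Definition 1.** The *optimal membership advantage* $\mathrm{Adv}_m(L,D)$ is the supremum over adversaries of the true positive rate minus the false positive rate, $\mathrm{TPR}-\mathrm{FPR}$. A *plain* adversary knows $L$ and $D$ but sees only $(Y,z)$. The supremum over plain adversaries is $\mathrm{Adv}^0_m\le \mathrm{Adv}_m$.

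Our upper bounds concern $\mathrm{Adv}_m$, so they cover every query computed from the release, of any dimension. Our lower bounds concern $\mathrm{Adv}_m^0$. Unlike Xu et al., we average over $S$. With $S$ fixed and the query unrestricted, an adversary could simply have $S$ built in.

Let $S^{(i)}$ be $S$ with $z_i$ redrawn. The non-member case is equivalent to keeping the target $z_i$ and drawing $Y$ from $L_m(S^{(i)})$. Hence

$$
\mathrm{TPR}-\gamma\,\mathrm{FPR}\le\frac1N\sum_{i=1}^N\mathbb E\int\big(L_m(S)-\gamma L_m(S^{(i)})\big)_+ .\tag{1}
$$

### 2.4 Limitations of existing guarantees

First, earlier bounds mostly concern particular models. The closest are due to Lin et al. (2021), who obtain $O(m/n)$ for samples from a class of well-trained GANs and $O(n^{-1/4})$ for unlimited sampling. For the second bound they assume, following Sablayrolles et al. (2019), that the trained parameters obey a Gibbs law, and argue that a member then resembles a generated sample. That idea anticipates Lemma 1 below. Aubinais et al. (2023) bound the advantage for specific procedures. Pierquin et al. (2026) and Min and Shen (2026) study release size for linear generators and for noisy gradient descent.

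Second, the privacy of posterior sampling has been studied under conditions on the likelihood or prior (Dimitrakakis et al., 2014; Wang et al., 2015), or through the generalization of the log-loss (Wang et al., 2016). Accuracy in total variation gives no control of likelihood ratios.

Third, differential privacy is a stronger guarantee with a higher price. Afzali et al. (2026) show that every learnable class is privately learnable. Their reduction calls the non-private learner at accuracy about $1/m$ to release $m$ samples, and at accuracy about $1/n$ to release a model. Sharper results treat categorical and Gaussian families (Cheu and Nayak, 2024; Zare Moayedi et al., 2026). Remark 1 shows that Theorem 1 cannot follow from a worst-case guarantee.

## 3 Releasing the Model

An accurate generator can still encode its training set in the low-order digits of its probabilities, so the learner has to be changed. We first design the new learner for a known prior, and then remove the prior.

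Let $\pi$ be a finitely supported prior on $\mathcal P$. Draw $D\sim\pi$, and then draw records independently from $D$. For a sample $T$, let $\pi_T$ be the posterior and $P_T$ its mean. If $T$ has probability zero, set $\pi_T=\pi$. Given $T$, a further record has law $P_T$.

**Lemma 1.** *Let $T$ have positive probability.*

1. *$\sum_zP_T(z)\,d_\gamma(\pi_{T,z},\pi_T)=\sum_{D}\pi_T(D)\,d_\gamma(D,P_T)$.*
2. *$P_T(z)\,P_{T,z}(y)=P_T(y)\,P_{T,y}(z)$ for all $y,z$.*
3. *Let $L$ be any learner with $n$ records. If $T$ is a random sample of size at least $n$ and $D'\sim\pi_T$, then*
$$\mathbb E\,d_{\gamma^2}(D,P_T)\le\mathbb E\,d_{\gamma^2}(D,D')\le2\gamma\,\mathbb E\,d_\gamma(L(S),D).$$

Part 1 says that the influence of one record on a posterior draw *equals* the error of the posterior mean. Part 2 says that the influence of $z$ on the prediction at $y$ mirrors the influence of $y$ on the prediction at $z$.

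The prior is removed by a standard minimax argument. Nachum and Yehudayoff (2019) use minimax duality in a related way for the information complexity of classification.

**Lemma 2.** *Let $\mathcal K$ be a nonempty compact convex set, and let $\mathcal R(\cdot,D):\mathcal K\to\mathbb R$ be convex and lower semicontinuous for each $D\in\mathcal P$. Suppose every finitely supported prior $\pi$ admits $K$ with $\mathbb E_\pi\mathcal R(K,D)\le0$. Then some $K$ has $\mathcal R(K,D)\le0$ for all $D$.*

*Proofs.* Appendix A.1.

### 3.1 For the accuracy-based metric

**Theorem 1.** *For every learner $L$ with $n$ records there is a learner $L^*$ with $n+1$ records such that, for every $D\in\mathcal P$,*

$$\mathrm{err}(L^*,D)+\mathrm{Adv}_\infty(L^*,D)\le6\,\mathrm{err}(L,D).$$

*Proof.* Appendix A.2.

No class of distributions appears in the statement. Any minimax, adaptive or agnostic error guarantee of $L$ passes to $L^*$ up to the factor six, and becomes a privacy guarantee as well.

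### 3.2 For the generalized metrics

When $p$ is small, metrics such as precision are more informative than accuracy. They are determined by $p$, TPR and FPR, so we bound the ROC curve.

**Theorem 2.** *Let $L$ be a learner with $n$ records, let $\gamma\ge1$, and put $\delta(D)=\mathbb E\,d_\gamma(L(S),D)$. There is a learner $L^*$ with $n+1$ records such that, for every $D$ and every adversary who sees the model,*

$$\mathbb E\,d_{\gamma^2}(L^*(S),D)\le6\gamma^3\delta(D),\qquad \mathrm{TPR}\le\gamma^4\,\mathrm{FPR}+12\gamma^3\delta(D).$$

*Proof.* Appendix A.2.

For example, if an attack has recall at least $24\gamma^3\delta(D)$, then the odds that a flagged record is a member are at most $2\gamma^4p/(1-p)$.

## 4 Releasing Synthetic Samples

### 4.1 The general law

**Theorem 3.** *For every learner $L$ with $n\ge2$ records there is a deterministic learner $L^\circ$ with $4n$ records with the following property. For every $D\in\mathcal P$ and every $1\le m\le n/\log n$, writing $\alpha=\mathrm{err}(L,D)+n^{-2}$,*

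$$\mathrm{err}(L^\circ,D)\le C\alpha,\qquad\mathrm{Adv}_m(L^\circ,D)\le C\alpha\sqrt{\frac{m\log n}{n}}.$$

*Proof.* Appendix A.3.

Theorem 1 covers $m>n/\log n$, so the two theorems give the law stated in the introduction.

The difficulty is to obtain the factor $\alpha$. Averaging over subsamples is known to give stability (Soloff et al., 2024), but variance and information arguments alone lead to $\sqrt\alpha$. We average a suitable embedding of the posterior mean over subsamples, and distinguish two kinds of record.

If the predicted probability of a record stays under control, Lemma 1(2) converts its influence into the increment of a martingale, and such increments are small on average. The remaining records have mass $O(\alpha)$ at each scale. For them the variance bound suffices, because Cauchy–Schwarz supplies a second factor $\sqrt\alpha$. A record may be of either kind depending on the subsample, and we handle this by stopping a reverse martingale along dyadically shrinking subsamples.

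### 4.2 A computable certificate

The learners above are obtained by a minimax argument. The next one is explicit, and requires only that the probabilities of a trained generator can be evaluated. It combines the geometric mean of two models, proposed for copyright protection by Vyas et al. (2023), with the random pairing of Steinke and Zakynthinou (2020).

> **Algorithm 1** (two-run sampler $L^\cap$). *Input:* a learner $L$ with $n$ records, a dataset $S$ of $2n$ pairs of records, and $m$.
>
> 1. Secretly select one record from each pair, uniformly and independently.
> 2. Run $L$ independently on the first $n$ and the last $n$ selected records, obtaining $G_1$ and $G_2$.
> 3. Repeat $m$ times: draw $y\sim\frac12(G_1+G_2)$ and output it with probability $2\sqrt{G_1(y)G_2(y)}/(G_1(y)+G_2(y))$. Otherwise output a blank.

Reading a blank as $z_0$, the generator is $\sqrt{G_1G_2}+H^2(G_1,G_2)\,\delta_{z_0}$. Let $v(S)=\mathbb E[H^2(G_1,G_2)\mid S]$ be the rejection rate.

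**Theorem 4.**

1. *Fix any dataset $S$. An adversary who knows $S$, sees the output, and is asked which record of a uniformly random pair was selected has $2\cdot\mathrm{accuracy}-1\le4\sqrt{m\,v(S)/n}$.*
2. *For every $D$, we have $\mathrm{err}(L^\cap,D)\le3\,\mathrm{err}(L,D)$ and $\mathrm{Adv}_m(L^\cap,D)\le6h\sqrt{m/n}$, where $h^2$ is the expected squared Hellinger error of $L$ on $D$.*

*Proof.* Appendix A.4.

Part 1 assumes nothing about the data or the accuracy of $L$. Independent reruns of Algorithm 1 with $m=1$ are Bernoulli trials with mean $v(S)$, so a binomial confidence bound certifies the release in any dimension. This is in the spirit of PAC privacy (Xiao and Devadas, 2023), which also certifies by retraining. Part 2 removes the logarithm from Theorem 3 whenever the Hellinger and total variation errors are comparable.

## 5 Lower Bounds

In this section the sample space is arbitrary.

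**Definition 2.** Let $0<\rho\le\frac12$ and $0<w,\lambda\le1$. Let $D_0$ give mass $w/(2k)$ to each of $2k$ disjoint sets $C_1^\pm,\dots,C_k^\pm$. Let $\psi_j$ vanish outside $C_j^+\cup C_j^-$, with $|\psi_j|\le1$ and $\int_{C_j^\pm}\psi_j\,dD_0=\pm\lambda w/(2k)$. The associated *cube* is the family $D_\theta=(1+\rho\sum_j\theta_j\psi_j)D_0$, for $\theta\in[-1,1]^k$.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Suppose a learner $L$ with $N$ records has error at most $c_0\lambda\rho w$ throughout a cube. Then for every $1\le m\le\infty$,*

$$\sup_\theta\mathrm{Adv}^0_m(L,D_\theta)\ge\frac{c\lambda}{N}\min\Big\{\frac k\rho,\ \sqrt{kmw},\ mw\Big\}.$$

*Proof.* Appendix A.5. The attack is a fingerprinting argument (Dwork et al., 2015) applied to majority votes among the synthetic samples.

**Corollary 1.** *Let $|\mathcal Z|=2k$ and $\alpha=\sqrt{k/n}$, so that the empirical distribution of $n$ records has error at most $\alpha$ on every $D$. Let $1\le A\le c_0/(2\alpha)$ and $m\ge\alpha^2n$. Every learner with at most $An$ records and error at most $A\alpha$ on all of $\mathcal P$ has, for some $D$,*

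$$\mathrm{Adv}_m^0\ge cA^{-2}\,\alpha\min\{1,\sqrt{m/n}\}.$$

**Corollary 2.** *Let $\mathcal H$ be the densities on $[0,1]^d$ that are at least $\frac12$ and have $\beta$-Hölder norm at most $2$. Let $\alpha$ be small, $k=\alpha^{-d/\beta}$, $m\ge k$, and $N\ge C_{\beta,d}\,k/\alpha^2$. Among learners with $N$ records and error at most $\alpha$ on $\mathcal H$,*

$$\inf_L\sup_{D\in\mathcal H}\mathrm{Adv}_m(L,D)\asymp_{\beta,d}\frac1N\min\Big\{\sqrt{km},\ \frac k\alpha\Big\}.$$

*The same holds for $\mathrm{Adv}_m^0$.*

**Remark 1.** Theorem 1 has no worst-case analogue. Take a cube with singleton cells, $\lambda=1$, $\rho=\frac12$ and $w$ small. With $O(k/w)$ records, Theorem 1 gives error at most $c_0w/2$ and advantage $O(w)$. Yet every $(\varepsilon,\delta)$-differentially private learner with the same error and sample size has $\varepsilon+\delta\ge c$.

*Proofs.* Appendix A.6.

## 6 Conclusion and Remarks

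For generative models, membership leakage can always be brought down to the order of the estimation error, and further if only samples are released. The registry of the introduction has the following answers.

- It can publish a model at advantage $O(\alpha)$, and in general no less.
- Publishing $m\ll n$ samples instead gains a factor $\sqrt{m/n}$, up to $\sqrt{\log n}$. Once $m$ is of order $n$, withholding the model brings no general benefit.
- If its models have tractable likelihoods, it can certify a synthetic dataset from the rejection rate of Algorithm 1.

These results have limits. Theorems 1–3 do not provide efficient algorithms, and they are informative only when the original learner is accurate in total variation or in $d_\gamma$. The advantage is an average over records, and a rare subgroup can bear most of it, as in Remark 1. We do not know whether the factor $\sqrt{\log n}$ is necessary, and we do not prove tightness for $m<\alpha^2n$.

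## A Detailed Proofs

The standard facts B.1–B.5 are stated in Appendix B.

### A.1 Proofs of Lemmas 1 and 2

From $(P-\gamma^2R)_+\le(P-\gamma Q)_++\gamma(Q-\gamma R)_+$ and its mirror image,

$$d_{\gamma^2}(P,R)\le\gamma\, d_\gamma(P,Q)+\gamma\, d_\gamma(Q,R).\tag{2}$$

*Lemma 1.* Bayes' rule gives $P_T(z)\pi_{T,z}(D)=\pi_T(D)D(z)$. Both sides of part 1 equal the divergence $d_\gamma$ between this joint law and the product $P_T(z)\pi_T(D)$. Both sides of part 2 equal $\sum_D\pi_T(D)D(y)D(z)$.

For part 3, the first inequality is convexity. For the second, let $G$ be the output of $L$ on the first $n$ records of $T$. The pairs $(D,G)$ and $(D',G)$ have the same law. Apply (2) with $G$ in the middle. ∎

*Lemma 2.* For a finite $F\subset\mathcal P$, Fact B.1 gives

$$\min_K\max_{D\in F}\mathcal R(K,D)=\sup_{\pi\text{ on }F}\min_K\mathbb E_\pi\mathcal R(K,D)\le0.$$

So the closed sets $\{K:\mathcal R(K,D)\le0\}$ have the finite intersection property. By compactness they have a common point. ∎

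### A.2 Proofs of Theorems 1 and 2

Let $\mathcal K$ be the set of learners with $n+1$ records. It is a finite product of copies of the space of probability measures on $\mathcal P$, so it is convex and weakly compact. Put

$$\mathcal R(K,D)=\mathbb E\,d_{\gamma^2}(K(S),D)+\frac1{n+1}\sum_i\mathbb E\,d_{\gamma^4}\big(K_\infty(S),K_\infty(S^{(i)})\big)-6\gamma^3\delta(D).$$

The first term is linear and continuous in $K$. The second is convex and lower semicontinuous, because $\int(P-\gamma Q)_+$ is the supremum of $\int f\,d(P-\gamma Q)$ over continuous $f$ with values in $[0,1]$.

Given a prior $\pi$, let $K$ output a draw from $\pi_S$, and put $\bar\delta=\mathbb E_\pi\delta(D)$. By Lemma 1(3), the first term has prior mean at most $2\gamma\bar\delta$.

For the second term, let $T$ be the $n$ records shared by $S$ and $S^{(i)}$, and let $z,z'$ be the two that differ. Given $T$, each of $z,z'$ has law $P_T$. By (2) and parts 1 and 3 of Lemma 1,

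$$\mathbb E\,d_{\gamma^4}(\pi_{T,z},\pi_{T,z'})\le2\gamma^2\,\mathbb E\,d_{\gamma^2}(\pi_{T,z},\pi_T)=2\gamma^2\,\mathbb E\,d_{\gamma^2}(D,P_T)\le4\gamma^3\bar\delta.$$

Thus $\mathbb E_\pi\mathcal R(K,D)\le0$, and Lemma 2 gives $L^*$ with $\mathcal R(L^*,D)\le0$ for all $D$.

The integral in (1), taken with $\gamma^4$ in place of $\gamma$, is at most $2d_{\gamma^4}$. This proves Theorem 2. For $\gamma=1$ the integral equals $d_1$, which proves Theorem 1. ∎

### A.3 Proof of Theorem 3

Put $N=4n$, $\eta=n^{-2}$ and $\mu=n/\log n$.

**Step 1: an embedding.** Give $\Omega=\mathcal Z\times(0,\infty)$ the product of counting and Lebesgue measure. For $P\in\mathcal P$, let $\varphi_P(y,\tau)=\exp(-\tau/(2P(y)))$, with value $0$ if $P(y)=0$. Direct integration gives, for each $y$,

$$\int\varphi_P^2\,d\tau=P(y),\qquad\int|\varphi_P-\varphi_Q|\,d\tau=2|P(y)-Q(y)|,\qquad\int(\varphi_P-\varphi_Q)^2d\tau=\frac{(P(y)-Q(y))^2}{P(y)+Q(y)},\tag{3}$$

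with $0/0=0$. Let $\mathcal U$ be the closed convex hull of $\{\varphi_P\}$ in $L^1(\Omega)$. It is compact, being the closed convex hull of a compact subset of a Banach space. Each $u\in\mathcal U$ satisfies $0\le u\le1$ and $\|u\|_2\le1$. For real $m>0$ define the norm

$$\|h\|_{(m)}=\inf\{m\|h_1\|_1+\sqrt m\,\|h_2\|_2:\ h=h_1+h_2\}.$$

To turn $u\in\mathcal U$ into a generator, add an atom $*$ of unit mass to $\Omega$, and extend $u$ to $\tilde u$ by $\tilde u(*)=1-\|u\|_2^2$. Then $\|\tilde u\|_2^2\ge3/4$. Let $G_u$ be the image of the density $\tilde u^2/\|\tilde u\|_2^2$ under the map $(y,\tau)\mapsto y$, $*\mapsto z_0$. Note that $G_{\varphi_D}=D$. We claim that for integers $m\ge1$,

$$\mathrm{TV}(G_u^m,G_{u'}^m)\le C\|u-u'\|_{(m)}.\tag{4}$$

Write $u-u'=h_1+h_2$, and extend each $h_i$ by $h_i(*)=-\langle u+u',h_i\rangle$. Then $\tilde u-\tilde u'=h_1+h_2$, and the norms $\|h_1\|_1$ and $\|h_2\|_2$ have grown by a factor of at most $3$. Let $\hat u$ be $\tilde u'+h_2$ clipped to $[0,1]$, so that

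$$|\hat u-\tilde u'|\le|h_2|,\qquad|\tilde u^2-\hat u^2|\le2|h_1|.$$

If $\|h_2\|_2\ge\frac12$, the bound in terms of this decomposition is trivial. Otherwise $\hat u\ne0$. In any norm, $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. Apply this to $\tilde u',\hat u$ in $L^2$ and to $\tilde u^2,\hat u^2$ in $L^1$. By Fact B.2, the $m$-fold products of the corresponding densities are at distances at most $C\sqrt m\|h_2\|_2$ and $Cm\|h_1\|_1$. This proves (4).

**Step 2: reduction to a prior.** It suffices to find a map $S\mapsto u_S$ from $\mathcal Z^N$ to $\mathcal U$ such that, for all $D$,

$$\mathbb E\|u_S-\varphi_D\|_1+\frac1N\sum_i\mathbb E\|u_S-u_{S^{(i)}}\|_{(\mu)}\le C\,(\mathrm{err}(L,D)+\eta).\tag{5}$$

Indeed, take $L^\circ(S)=G_{u_S}$. The error bound follows from (4) with $m=1$ and $u'=\varphi_D$. The advantage bound follows from (1), (4) and the inequality $\|h\|_{(m)}\le\sqrt{m/\mu}\,\|h\|_{(\mu)}$ for $m\le\mu$.

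The left side of (5) is convex and continuous on the compact convex set of such maps. By Lemma 2, it is enough to prove (5) on average over a finitely supported prior $\pi$, with a map that may depend on $\pi$.

Fix $\pi$. From now on, expectations include $D\sim\pi$, and $\alpha=\mathbb E_\pi\mathrm{err}(L,D)+\eta$. By Lemma 1(3),

$$\mathbb E\|P_T-D\|_1\le4\alpha\quad\text{for samples $T$ of size at least $n$.}\tag{6}$$

Let $f(T)=\varphi_{P_T}$, and let $\operatorname{avg}_t$ denote the average over $t\in\{n,\dots,2n-1\}$. Define

$$u_S=\operatorname{avg}_t\ \operatorname*{avg}_{I\subset[N],\ |I|=n+t+1}f(S_I).$$

By (3) and (6), $\mathbb E\|u_S-\varphi_D\|_1\le8\alpha$. It remains to bound the second term of (5) by $C\alpha$.

**Step 3: a stopped reverse martingale.** Let $z,z'$ be the two records that differ between $S$ and $S^{(i)}$, and let $x_1,\dots,x_{N-1}$ be the others. Put $J=\lfloor\log_2n\rfloor+1$ and

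$$s_j=2^{J-1-j}\ \ (0\le j<J),\qquad s_J=0,\qquad\bar s_j=\max(s_j,1),\qquad\ell_j=n+t+s_j\le N-1.$$

For fixed $t$, define

$$M_j=\operatorname*{avg}_{I\subset\{n+1,\dots,\ell_j\},\ |I|=t}\big[f(x_1,\dots,x_n,x_I,z)-f(x_1,\dots,x_n,x_I,z')\big].$$

Only subsets containing $i$ contribute to $u_S-u_{S^{(i)}}$. For each $t$, their contribution is $(n+t+1)/N\le1$ times the average of $M_0$ over all orderings of $x_1,\dots,x_{N-1}$. Convexity and exchangeability give

$$\mathbb E\|u_S-u_{S^{(i)}}\|_{(\mu)}\le\operatorname{avg}_t\mathbb E\|M_0\|_{(\mu)}.\tag{7}$$

Let $\mathcal F_j$ be generated by $z,z',x_1,\dots,x_n$, the unordered multiset $\{x_{n+1},\dots,x_{\ell_j}\}$, and all $x_\ell$ with $\ell>\ell_j$. These $\sigma$-fields increase with $j$, and exchangeability gives $M_j=\mathbb E[M_J\mid\mathcal F_j]$.

Write $P_\ell=P_{x_1,\dots,x_\ell}$ and $r_\ell(y)=P_\ell(y)/P_n(y)$ for $\ell\ge n$. Points with $P_n(y)=0$ almost surely never occur later, and are omitted from all sums.

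Put $a_j=2^{j+1}$. Let $B_j$ be the event that $j$ is the first index in $\{0,\dots,J\}$ with

$$\max\{r_{\ell_j}(z),r_{\ell_j}(z')\}>a_j,$$

and let $B_\infty$ be the event that there is no such index. The posterior does not depend on the order of the records, so $B_j\in\mathcal F_j$. Stop the martingale at $j$ on $B_j$, and at $J$ on $B_\infty$. Optional stopping, Jensen's inequality and Cauchy–Schwarz give

$$\mathbb E\|M_0\|_{(\mu)}\le\sqrt\mu\sum_{j=0}^J\sqrt{\mathbb P(B_j)\,\mathbb E\|M_j\|_2^2}\;+\;\mathbb E\big[\|M_J\|_{(\mu)}\mathbb I(B_\infty)\big].\tag{8}$$

**Step 4: the probability of stopping.** Given $x_1,\dots,x_n$, each $r_\ell(y)$ is a martingale in $\ell$. Let $\Psi$ be convex with $0\le\Psi(r)\le\Lambda|r-1|$, and put

$$\Phi(\ell)=\mathbb E\sum_yP_n(y)\Psi(r_\ell(y)).$$

Then $\Phi$ is nondecreasing. By (6), $\mathbb E\|P_\ell-P_n\|_1\le8\alpha$, so $0\le\Phi\le8\Lambda\alpha$. Telescoping gives, for $0\le s'\le s\le n$,

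$$\operatorname{avg}_t\,[\Phi(n+t+s)-\Phi(n+t+s')]\le8\Lambda\alpha\,(s-s')/n.\tag{9}$$

Given $x_1,\dots,x_\ell$, each of $z,z'$ has law $P_\ell$. Since $r\le2(r-1)$ for $r>2$, we have

$$\mathbb P(B_0)\le4\,\mathbb E\|P_{\ell_0}-P_n\|_1\le32\alpha\le64\alpha\,\bar s_0/n.$$

For $j\ge1$, write $r=r_{\ell_j}(y)$ and $r'=r_{\ell_{j-1}}(y)$. Note that $r'$ is the later value in the time $\ell$. Conditioning on $x_1,\dots,x_{\ell_{j-1}}$,

$$\mathbb P(B_j)\le2\,\mathbb E\sum_yP_n(y)\,r'\,\mathbb I(r>a_j,\ r'\le a_j/2).$$

With $\Psi(r)=(r-a_j)_+$, we have

$$r'\,\mathbb I(r>a_j,\ r'\le a_j/2)\le\Psi(r')-\Psi(r)-\mathbb I(r>a_j)(r'-r),$$

because the right side equals $(a_j-r')_+$ when $r>a_j$ and is nonnegative otherwise. The last term has conditional mean zero given $x_1,\dots,x_{\ell_j}$. Hence $\mathbb P(B_j)\le2[\Phi(\ell_{j-1})-\Phi(\ell_j)]$. Since $s_{j-1}-s_j=\bar s_j$, inequality (9) with $\Lambda=1$ yields

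$$\operatorname{avg}_t\mathbb P(B_j)\le C\alpha\,\bar s_j/n\qquad(0\le j\le J).\tag{10}$$

**Step 5: the size of the martingale.** Fix $t$, and condition on $D$ and $x_1,\dots,x_n$. Then $f$ is a symmetric $L^2(\Omega)$-valued function of $t+1$ further i.i.d. records. Let $f_k$ and $V_k$ be as in Fact B.3. By (3), the variance $\sum_{k\ge1}V_k$ is at most the conditional mean of $\|P_T-D\|_1$, where $|T|=n+t+1$. So $\mathbb E\sum_kV_k\le4\alpha$ by (6).

A fixed set of size $k-1$ lies in a random $t$-subset of $t+s_j$ indices with probability

$$\kappa_{jk}=\binom t{k-1}\Big/\binom{t+s_j}{k-1}\le\Big(\frac t{t+s_j}\Big)^{k-1}\le\exp\Big(-\frac{(k-1)s_j}{3n}\Big).$$

Hence

$$M_j=\sum_{k=1}^{t+1}\kappa_{jk}\sum_{I\subset\{n+1,\dots,\ell_j\},\ |I|=k-1}\big[f_k(x_I,z)-f_k(x_I,z')\big].$$

By orthogonality, the conditional mean of $\|M_j\|_2^2$ is $2\sum_k\frac k{t+1}\kappa_{jk}V_k$. The numbers $s_0,\dots,s_{J-1}$ are distinct powers of two not exceeding $n$. So for each $k\le t+1$,

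$$\sum_{j=0}^J\bar s_j\frac k{t+1}\kappa_{jk}\le1+C\sum_{j<J}\frac{ks_j}n\exp\Big(-\frac{ks_j}{3n}\Big)\le C.$$

Removing the conditioning gives $\sum_j\bar s_j\,\mathbb E\|M_j\|_2^2\le C\alpha$ for every $t$. By (10) and Cauchy–Schwarz over $(t,j)$, the first term of (8) has average at most

$$\sqrt\mu\,\Big(\operatorname{avg}_t\sum_j\frac{\mathbb P(B_j)}{\bar s_j}\Big)^{1/2}(C\alpha)^{1/2}\le C\alpha\sqrt{\frac{\mu(J+1)}n}\le C\alpha.$$

**Step 6: records that are never stopped.** Let $\ell=n+t$ and $P=P_\ell$. Write $P^z$ for the posterior mean after one more record $z$, and put $\Delta_z=\varphi_{P^z}-\varphi_P$. Then $M_J=\Delta_z-\Delta_{z'}$. Let $W=\{z:0<r_\ell(z)\le4n\}$. Since $a_J\le4n$,

$$\mathbb E\big[\|M_J\|_{(\mu)}\mathbb I(B_\infty)\big]\le2\,\mathbb E\sum_{z\in W}P(z)\|\Delta_z\|_{(\mu)}.\tag{11}$$

For $z\in W$ define

$$\delta_{zy}=P^y(z)-P(z),\qquad w_z=|P(z)-P_n(z)|+\eta P_n(z),\qquad q_z=\sum_yP(y)\min\Big\{\frac{\delta_{zy}^2}{w_z},|\delta_{zy}|\Big\}.$$

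Lemma 1(2) gives $P(z)\,(P^z(y)-P(y))=P(y)\,\delta_{zy}$. Split $\Delta_z=h_1+h_2$, where $h_2$ is the part on those $y$ with $|\delta_{zy}|\le w_z$. By (3), $P(z)\|h_2\|_2\le\sqrt{w_zq_z}$ and $P(z)\|h_1\|_1\le2q_z$. Thus

$$P(z)\|\Delta_z\|_{(\mu)}\le\sqrt{\mu w_zq_z}+2\mu q_z.\tag{12}$$

To bound $q_z$, define $\Psi$ on $[0,\infty)$ by

$$\Psi(1)=\Psi'(1)=0,\qquad\Psi''(r)=\frac{\mathbb I(r\le8n)}{|r-1|+\eta}.$$

It satisfies the conditions of Step 4 with $\Lambda=\log(1+8n/\eta)\le C\log n$.

Let $0\le r\le4n$ and $r'\ge0$, and put $\omega=|r-1|+\eta\le4n$. On the nonnegative points within distance $\omega$ of $r$ we have $\Psi''\ge1/(2\omega)$. Taylor's formula with integral remainder therefore gives

$$\Psi(r')-\Psi(r)-\Psi'(r)(r'-r)\ge\tfrac14\min\{(r'-r)^2/\omega,\ |r'-r|\}.$$

The left side is nonnegative for every $r$. Take $r=r_\ell(z)$ and $r'=r_{\ell+1}(z)$, multiply by $P_n(z)$, sum over $z$, and take expectations. The linear term vanishes, and $x_{\ell+1}$ has conditional law $P$, so

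$$\mathbb E\sum_{z\in W}q_z\le4\,[\Phi(\ell+1)-\Phi(\ell)].$$

By (9), $\operatorname{avg}_t\mathbb E\sum_{z\in W}q_z\le C\alpha/\mu$. Also $\mathbb E\sum_{z\in W}w_z\le8\alpha+\eta\le9\alpha$. By (12) and Cauchy–Schwarz, the average of (11) over $t$ is at most $C\alpha$.

Both terms of (8) thus average to at most $C\alpha$. With (7), this proves the prior-averaged form of (5). ∎

### A.4 Proof of Theorem 4

*Part 1.* Fix $S$, write $v=v(S)$, and let $\sigma\in\{\pm1\}^{2n}$ be the selection. Put

$$g=\sqrt{G_1G_2},\qquad b=1-\sum g,\qquad R=\sqrt{\mathbb EG_1\,\mathbb EG_2},\qquad X=\sum\frac{g^2}R-1+2b.$$

Sums run over the support of $R$, outside which $g=0$ almost surely. Since $\sum R\le1$, Cauchy–Schwarz gives $X\ge b^2\ge0$. Since $G_1$ and $G_2$ are independent, $\mathbb Eg^2=R^2$, so $\mathbb EX\le2v$. From $\log x\le x-1$,

$$\sum g\log(g/R)\le X-b.\tag{13}$$

For an output sequence $y$, let $F_y$ be its probability given $G_1,G_2$. For a set $E$ of sequences, put $I_E=\sum_{y\in E}\mathrm{Ent}(F_y)$. Let $Q$ be the law of the output, and $Q_j^\pm$ its law given $\sigma_j=\pm1$. Fact B.4 and Cauchy–Schwarz give

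$$\frac1{2n}\sum_{j=1}^{2n}\frac12\sum_{y\in E}|Q_j^+(y)-Q_j^-(y)|\le\sqrt{Q(E)\,I_E/n}.\tag{14}$$

Let $E_0$ be the sequences with no blank. Use the upper bound of Fact B.4 with the constants $a_y=\prod_lR(y_l)$. By (13),

$$I_{E_0}\le\mathbb E\Big[m(1-b)^{m-1}\sum g\log\frac gR+1-(1-b)^m\Big]\le\mathbb E[mX+mb]\le3mv.$$

Let $E_1$ be the remaining sequences, so $Q(E_1)\le\min(1,mv)$. Let $B$ be the number of blanks and $\nu$ its law. For all sequences, now take

$$a_y=\nu(B)\binom mB^{-1}\prod_{l:\ y_l\text{ not blank}}R(y_l).$$

These constants sum to at most $1$. Using $\binom mBb^B(1-b)^{m-B}\le1$, then (13) and $-(1-b)\log(1-b)\le b$,

$$I_{E_1}\le I_{E_0\cup E_1}\le\mathbb E\log\frac1{\nu(B)}+m\,\mathbb E\sum g\log\frac g{(1-b)R}\le(1+mv)+2mv.$$

Here we used that the Shannon entropy of a nonnegative integer variable is at most one plus its mean. Adding (14) for $E_0$ and $E_1$,

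$$\frac1{2n}\sum_j\mathrm{TV}(Q_j^+,Q_j^-)\le(\sqrt3+2)\sqrt{mv/n}\le4\sqrt{mv/n}.\tag{15}$$

The left side is the optimal value of $2\cdot\mathrm{accuracy}-1$.

*Part 2.* For $S\sim D^{4n}$, the generators $G_1,G_2$ are i.i.d. Hence

$$\mathbb Ev(S)=\tfrac12\mathbb E\|\sqrt{G_1}-\sqrt{G_2}\|_2^2\le\mathbb E\|\sqrt{G_1}-\sqrt D\|_2^2=2h^2\le2\,\mathrm{err}(L,D).$$

As $g\le\frac12(G_1+G_2)$, the generator is within distance $b$ of $\frac12(G_1+G_2)$. This gives the error bound.

Redrawing one record of pair $j$ changes only one of $Q_j^+,Q_j^-$, and $Q=\frac12(Q_j^++Q_j^-)$. By the triangle inequality through the unchanged law, $Q$ moves by at most $\mathbb E\,\mathrm{TV}(Q_j^+,Q_j^-)$ on average. By (1), (15) and Jensen's inequality, $\mathrm{Adv}_m\le4\sqrt{2mh^2/n}\le6h\sqrt{m/n}$. ∎

### A.5 Proof of Theorem 5

An adversary who has the model can draw any number of samples, so assume $m<\infty$. Let $\chi_j(Y)$ be the sign of the number of synthetic samples in $C_j^+$ minus the number in $C_j^-$, with $\operatorname{sgn}0=0$. Its mean $F_j(\theta)$ is a polynomial in $\theta$. Consider the query

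$$Q(Y,z)=\sum_j(1-\theta_j^2)\,\chi_j(Y)\,\frac{\rho\psi_j(z)}{1+\rho\theta_j\psi_j(z)}.$$

The supports of the $\psi_j$ are disjoint, so $|Q|\le2\rho$. The fraction is the score of $z$ for the parameter $\theta_j$. Hence $Q$ has mean zero for a non-member, and mean $\frac1N\sum_j(1-\theta_j^2)\partial_jF_j(\theta)$ for a member. The difference of these means is at most $4\rho\,\mathrm{Adv}_m^0$. Taking $\theta$ uniform and integrating by parts,

$$4\rho\,\mathbb E_\theta\mathrm{Adv}_m^0(L,D_\theta)\ge\frac2N\sum_j\mathbb E[\theta_j\chi_j(Y)].\tag{16}$$

Put $u=\lambda\rho w/k$ and $\kappa=\min\{1,\ mu,\ u\sqrt{mk/w}\}$. Fix $\theta$, $G$ and $j$, and write

$$a_\pm=G(C_j^\pm),\qquad\Xi=\mathbb E[\chi_j\mid G],\qquad x_j=\frac1u\sum_\pm|a_\pm-D_\theta(C_j^\pm)|.$$

Then $|a_+-a_--u\theta_j|\le ux_j$ and $|a_++a_--w/k|\le ux_j$. We apply Fact B.5 in two cases.

- Suppose $x_j\le\frac14$ and $|\theta_j|\ge\frac12$. Then $a_+-a_-$ has the sign of $\theta_j$ and magnitude at least $u/4$, and $a_++a_-\le2w/k$. So $\theta_j\Xi\ge c\kappa$.
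- Suppose $\theta_j\Xi<0$. Then $|\theta_j|\le\min(1,x_j)$ and $|a_+-a_-|\le ux_j$. Moreover,
$$\frac{|a_+-a_-|}{\sqrt{a_++a_-}}\le ux_j\sqrt{2k/w}.$$
This is immediate if $a_++a_-\ge w/(2k)$. Otherwise $ux_j\ge w/(2k)$, and the left side is at most $\sqrt{w/(2k)}$. So $|\Xi|\le C\kappa\max(1,x_j)$, and $\theta_j\Xi\ge-C\kappa x_j$.

In all cases, therefore, $\theta_j\Xi\ge c\kappa\,\mathbb I(|\theta_j|\ge\frac12)-C\kappa x_j$. The error assumption gives $\frac1k\sum_j\mathbb Ex_j\le2c_0$. For $c_0$ small enough, $\sum_j\mathbb E[\theta_j\chi_j]\ge ck\kappa$. Substitute this into (16), and use

$$k\kappa/\rho=\min\{k/\rho,\ \lambda mw,\ \lambda\sqrt{kmw}\}.\qquad∎$$

### A.6 Proofs of the corollaries and Remark 1

*Corollary 1.* The empirical distribution has error at most $\frac12\sum_z\sqrt{D(z)/n}\le\alpha$. Apply Theorem 5 with singleton cells, $w=\lambda=1$ and $\rho=A\alpha/c_0$. Since $m\ge k$, the minimum equals $n\alpha\min\{c_0/A,\sqrt{m/n}\}$. Divide by $N\le An$. ∎

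*Corollary 2.* Here constants depend on $\beta$ and $d$.

For the lower bound, fix a smooth function that is bounded by $1$, compactly supported in $(0,1)^d$, odd under reflection of the first coordinate, and of positive integral over one half of the unit cube. It determines $\lambda$. Take $w=1$ and $\rho=\alpha/(c_0\lambda)$, and place scaled copies on a grid of $\lfloor c\rho^{-1/\beta}\rfloor^d\asymp k$ cells. For small $c$ the resulting cube lies in $\mathcal H$, and Theorem 5 applies.

For the upper bound, a classical estimator has $\mathbb E\|G-D\|_2^2\le Cn^{-2\beta/(2\beta+d)}$ on $\mathcal H$ (see Giné and Nickl, 2016). Projecting in $L^2$ onto the set of densities does not increase this error. Since $D\ge\frac12$, both $\mathrm{TV}^2$ and $H^2$ are at most $\|G-D\|_2^2$. So with $n\asymp k/\alpha^2$ records, both $\mathrm{err}$ and $h$ are at most $\alpha/10$.

To pass to a finite space, take a fine grid, and let $\bar D$ be $D$ flattened on each cell. Then $\xi=\sup_{\mathcal H}\mathrm{TV}(D,\bar D)$ tends to $0$ with the mesh. A learner that sees only cells can resample uniformly within them, run the estimator, and report cell masses. This increases $\mathrm{err}$ and $h^2$ by at most $n\xi$.

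Apply Theorem 1 or Theorem 4 to this learner, and spread the output uniformly within cells, which adds at most $\xi$ to the error. Given the cells of the records, their positions within the cells are independent of membership and of the release, so they do not help the adversary. For a fine enough grid the error is at most $\alpha$ and the advantage is $O(\alpha\min\{1,\sqrt{m/n}\})$. Only $O(n)$ of the $N$ records are used, which multiplies the advantage by $O(n/N)$. ∎

*Remark 1.* Let $\mathcal Z$ consist of the $2k$ cells and one further point. The empirical distribution has error at most $\sqrt{2kw/n}$. For $n=\lceil Ck/w\rceil$, Theorem 1 gives the first claim.

Under $(\varepsilon,\delta)$-differential privacy, neighbouring datasets give releases within total variation distance $\varepsilon+\delta$. The query of Appendix A.5 vanishes unless $z$ lies in a cell, which has probability $w$. So the left side of (16) may be replaced by $4\rho w(\varepsilon+\delta)$. Taking $m$ large gives $\varepsilon+\delta\ge ck/(Nw)\ge c$. ∎

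## B Auxiliary Facts

**B.1** (Sion, 1958). Let $\mathcal K$ be compact and convex, and $\Pi$ convex, in topological vector spaces. Suppose $\mathcal R$ is convex and lower semicontinuous on $\mathcal K$, and concave and upper semicontinuous on $\Pi$. Then $\min_{\mathcal K}\sup_\Pi\mathcal R=\sup_\Pi\min_{\mathcal K}\mathcal R$.

**B.2.** For densities $P$ and $Q$,
$$\mathrm{TV}(P^m,Q^m)\le\min\{m\,\mathrm{TV}(P,Q),\ \sqrt m\,\|\sqrt P-\sqrt Q\|_2\}.$$

**B.3** (Hoeffding decomposition). A symmetric, square-integrable, Hilbert-valued function of $q$ i.i.d. variables can be written as $\sum_{I\subset[q]}f_{|I|}(x_I)$, where each $f_k$ with $k\ge1$ is symmetric and has mean zero in each argument. Terms evaluated on different sets of independent variables are orthogonal. The variance is $\sum_{k\ge1}V_k$, where $V_k=\binom qk\mathbb E\|f_k\|^2$.

**B.4.** For a bounded random variable $F\ge0$, let $\mathrm{Ent}(F)=\mathbb E[F\log(F/\mathbb EF)]$. For every $a>0$,
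$$\mathrm{Ent}(F)\le\mathbb E[F\log(F/a)-F+a].$$
If $\sigma_1,\sigma_2,\dots$ are independent uniform signs and $\mathbb EF>0$, then
$$\mathrm{Ent}(F)\ge\sum_j\frac{\big(\mathbb E[F\mid\sigma_j=1]-\mathbb E[F\mid\sigma_j=-1]\big)^2}{8\,\mathbb EF}.$$
This is superadditivity of relative entropy with respect to a product measure, followed by Pinsker's inequality.

**B.5.** Draw $m$ i.i.d. variables equal to $\pm1$ with probabilities $a_\pm$, and to $0$ otherwise. The mean $\Xi$ of the sign of their sum has the sign of $a_+-a_-$, and

$$|\Xi|\asymp\min\Big\{1,\ m|a_+-a_-|,\ \frac{\sqrt m\,|a_+-a_-|}{\sqrt{a_++a_-}}\Big\}.$$

To see this, let $K$ be the number of nonzero draws, and put $t=|a_+-a_-|/(a_++a_-)$. Given $K=2r+1$ or $K=2r+2$, the conditional mean has magnitude

$$(2r+1)\binom{2r}r4^{-r}\int_0^t(1-x^2)^r\,dx\asymp\min(1,t\sqrt K).$$

Let $\nu=\mathbb EK$. The upper bound follows from $\mathbb E\sqrt K\le\min(\nu,\sqrt\nu)$. The lower bound follows from $\mathbb P(K\ge1)\ge\nu/2$ when $\nu\le1$, and from the Paley–Zygmund bound $\mathbb P(K\ge\nu/2)\ge\frac18$ when $\nu\ge1$.
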